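# Unpaired observations of coloured Gaussian graphical models for paired data: a threshold at the middle of the model inclusion lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coloured Gaussian graphical model for paired data describes two dependent groups of $q$ variables each. We ask what is left of such a model when the groups are only observed separately, so that just their two covariance matrices are available. The answer changes at the middle of the model inclusion lattice. Draw a coloured graph with probability proportional to $t^d$, where $d$ is its number of colour classes and $t>0$ is fixed, and let $q\to\infty$. If $t<1$ then, with probability tending to one, the graph and the two margins determine the covariance matrix of a generic distribution in the model, up to one overall sign of the covariances between groups. If $t>1$ then, with probability tending to one, the model imposes no equality constraint on the margins. We also give exact results for complete graphs with unrestricted concentrations between groups. There, equality of the two within-group networks restricts the margins only by making their determinants equal, and a single vertex without a symmetry constraint removes every restriction.

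**Keywords:** Identifiability, lattice, marginal distribution, matching, RCON model, threshold.

## 1. Introduction

Coloured Gaussian graphical models (Højsgaard and Lauritzen, 2008) combine zeros in the concentration matrix with equalities between its entries. Roverato and Nguyen (2022) singled out the RCON models for paired data (PD-RCON), in which the variables form two groups and equalities may only involve homologous entries. They showed that these models form a lattice under inclusion, and Roverato and Nguyen (2024) studied how to search it.

What distinguishes this setting from the usual comparison of two networks is that the groups are dependent and are measured together. It is therefore natural to ask how much of a PD-RCON model depends on the joint measurement. Suppose that each group is recorded on different occasions, or that the links between records are lost. Can the dependence between the groups still be recovered? Does the model say anything about the groups taken one at a time?

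With $q$ variables per group, the two marginal covariance matrices have $q(q+1)$ entries. The dimension of a PD-RCON model ranges from $q$ to $2q^2+q$, so that $q(q+1)$ is exactly the middle of the lattice. This is also where some fitted models lie.

**Example 1 (Brain network)** *Table 2 of Roverato and Nguyen (2022) describes four networks selected from fMRI data. The two temporal lobe models have 49 and 56 parameters, against $q(q+1)=56$. The two frontal lobe models have 121 and 129 parameters, against $q(q+1)=132$.*

Counting parameters does not settle either question, as the following running example shows.

**Example 2 (Frets' Heads)** *These data give the head length and breadth of two brothers (Whittaker, 1990), so that $q=2$ and the margins have six entries. The complete graph with every possible symmetry has six parameters. It forces the two margins to coincide, so they only fill a set of dimension three.*

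Earlier work on variables that are never observed together has taken other routes. Vinci et al. (2019) recover an unknown graph from a partially observed covariance matrix. Their theorem on complete recovery of the concentration matrix requires every edge to join variables observed together, which here would make the two groups independent; otherwise they obtain a superset of the unobserved edges. Naepels et al. (2026) consider blocks observed on disjoint samples and reconstruct a dependence structure by optimal transport. Chandrasekaran et al. (2012) observe a single margin and separate its concentration matrix into a sparse and a low-rank part. We are not aware of results on either question for PD-RCON models.

In this paper we show that the middle of the lattice is a sharp threshold for random models with many variables. The graph is taken as given, and it is drawn with weight $t$ per colour class. For fixed $t<1$, with probability tending to one, the margins identify a generic distribution in the model globally, up to one sign (Theorem 11). This covers graphs containing any proportion below $3/5$ of the possible edges between the groups. For fixed $t>1$, with probability tending to one, the margins satisfy no equation at all (Theorem 6). Theorem 2 describes the margins exactly for some complete graphs.

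Two ideas are adapted from rigidity theory. We build a model by adding one pair of vertices at a time, as in the inductive constructions of Tay and Whiteley (1985). We then pass from local to global identifiability by comparing tangent spaces, following Connelly (2005).

## 2. Background

### 2.1 Coloured graphical models for paired data

Let $Y_V$ be a Gaussian vector with covariance matrix $\Sigma$ and concentration matrix $\Theta=\Sigma^{-1}$. The set $V$ has two *sides*, $L=\{1,\dots,q\}$ and $R=\{1',\dots,q'\}$. We write $v'$ for the twin of $v\in V$, and call $\{v,v'\}$ a *pair*. An edge is *inside* if its endpoints are on the same side, and *across* otherwise. The twin of $(u,v)$ is $(u',v')$. A set of two distinct twin edges is called a *slot*. There are $q(q-1)$ slots, and only the edges $(v,v')$ belong to none.

In a *coloured graph for paired data* (PD-CG) $\mathcal G$, each colour class is either *atomic*, with one element, or *twin-pairing*, with two twin vertices or two twin edges. A vertex or edge is called atomic if its class is. Let $\mathcal K(\mathcal G)$ be the space of symmetric matrices that vanish on missing edges and are constant on colour classes. The PD-RCON model requires $\Theta$ to lie in the positive definite part $\mathcal K^+(\mathcal G)$. Its dimension $d(\mathcal G)$ is the number of colour classes, and $\mathcal G\preceq\mathcal H$ means $\mathcal K(\mathcal G)\subseteq\mathcal K(\mathcal H)$. A property holds for *generic* $\Theta$ if it holds outside a proper algebraic subset of $\mathcal K(\mathcal G)$.

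### 2.2 Random models from the lattice

For $t>0$, let $\mathbb P_t$ give each PD-CG on $q$ pairs a probability proportional to $t^{d(\mathcal G)}$. Graphs of equal dimension are equally likely, and $\mathbb P_1$ is uniform on the lattice.

Under $\mathbb P_t$, the states of the slots, the colourings of the pairs and the presence of the edges $(v,v')$ are independent. A slot has five states, which form a diamond. It is empty with weight $1$. It contains only its first edge, only its second edge, or a twin-pairing class with weight $t$ each. It contains two atomic edges with weight $t^2$. Put
$$\alpha=\frac{t+t^2}{1+3t+t^2},\qquad \gamma=\frac{1-t^2}{1+3t+t^2}.$$
A given edge of a slot is present and atomic with probability $\alpha$, and $d(\mathcal G)/q^2\to1-\gamma$ in probability. Thus $t<1$ selects models below the middle of the lattice, and $t>1$ models above it. Throughout, $c$ and $C$ denote positive constants that depend only on $t$ and may change between occurrences.

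## 3. Margins of RCON models for paired data

For a matrix $M$ indexed by $V$, put $\pi(M)=(M_{LL},M_{RR})$. The margins of $\Theta$ are $\varphi(\Theta)=\pi(\Theta^{-1})$, and the differential of this map is
$$d\varphi_\Theta(X)=-\pi(\Sigma X\Sigma).$$
Let $r(\mathcal G)$ be the dimension of the set $\varphi(\mathcal K^+(\mathcal G))$. It equals the generic rank of $d\varphi_\Theta$ on $\mathcal K(\mathcal G)$.

Changing the sign of $Y_R$ turns $\Theta$ into the matrix $\Theta^\flat$ with across blocks $-\Theta_{LR}$ and $-\Theta_{RL}$. This preserves the margins and every PD-RCON model, so the sign can never be recovered.

**Definition 1** *A PD-CG $\mathcal G$ is* identified by its margins *if, for generic $\Theta\in\mathcal K^+(\mathcal G)$, the only matrices in $\mathcal K^+(\mathcal G)$ with margins $\varphi(\Theta)$ are $\Theta$ and $\Theta^\flat$. It is* marginally free *if $r(\mathcal G)=q(q+1)$.*

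The margins of a marginally free model contain an open set, and hence satisfy no nonzero polynomial equation. They may still satisfy inequalities.

We first consider symmetries of vertices and inside edges only, as in Ranciati et al. (2021). The relations between the diagonal blocks of a positive definite matrix and those of its inverse were studied by Fiedler and Pták (1997). The coupling in the next proof is of that classical kind.

**Theorem 2** *Let $\mathcal G$ be a PD-CG on the complete graph, with all across edges atomic.*

*(i) If all vertices and inside edges lie in twin-pairing classes, then a pair of positive definite matrices $(\Sigma_L,\Sigma_R)$ occurs as margins if and only if $\det\Sigma_L=\det\Sigma_R$.*

*(ii) Every pair of positive definite matrices occurs as margins if and only if $\mathcal G$ has an atomic vertex.*

**Proof** We have $\det\Sigma_{LL}=\det\Theta_{RR}/\det\Theta$, and symmetrically for $R$. This gives necessity in (i). From $\Theta\Sigma=I$ we get $\operatorname{tr}(\Theta_{LL}\Sigma_{LL})=\operatorname{tr}(\Theta_{RR}\Sigma_{RR})$. Without atomic vertices $\operatorname{tr}\Theta_{LL}=\operatorname{tr}\Theta_{RR}$, so the margins $(2I,I)$ cannot occur. This gives necessity in (ii).

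For sufficiency, suppose that $A_L,A_R$ are positive definite and that some matrix $g$ satisfies
$$g\Sigma_Lg^\top=\Sigma_R,\qquad g^\top A_R\,g=A_L.\tag{1}$$
Choose $h$ with $h\Sigma_Lh^\top=I$ and $h^{-\top}A_Lh^{-1}=\operatorname{diag}(\mu_1,\dots,\mu_q)$. In the coordinates $hY_L$ and $hg^{-1}Y_R$, both margins become $I$, and both $A_L$ and $A_R$ become this diagonal matrix. For large $b$, let the $q$ coordinate pairs be independent, with correlations $\rho_m$ given by $1/(1-\rho_m^2)=b\mu_m$. The resulting distribution has the required margins, with $\Theta_{LL}=bA_L$ and $\Theta_{RR}=bA_R$.

It remains to solve (1) with $A_R=A_L$ when the determinants agree. When they differ, it suffices to solve it with $A_R-A_L$ a multiple of $vv^\top$, for a prescribed $v\ne0$. These problems keep their form under a common change of basis in the two groups. We may therefore take $\Sigma_L=I$ and $\Sigma_R=D^2$, with $D$ positive diagonal. Then $g=DO$ solves the first equation for every orthogonal $O$.

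Let $O_0$ be a cyclic permutation matrix, so that $(DO_0)^q=(\det D)I$. If $\det D=1$, take $g=DO_0$ and $A_L=A_R=\sum_{m=0}^{q-1}(g^m)^\top g^m$.

Otherwise we may assume $\det D<1$, by exchanging the groups. Then $g=DO$ has spectral radius below one for $O$ near $O_0$. Put
$$A_R=\sum_{m\ge0}(g^m)^\top vv^\top g^m,\qquad A_L=g^\top A_R\,g=A_R-vv^\top .$$
Both matrices are positive definite if the vectors $v_m=(O^\top D)^{m-1}v$, for $m=1,\dots,q$, are independent.

Such an $O$ exists in each component of the orthogonal group. Indeed, suppose that $m<q$, that $O^\top$ is defined on the span of $Dv_1,\dots,Dv_{m-1}$, and that $v_1,\dots,v_m$ are independent. Extend $O^\top$ isometrically to $Dv_m$ by sending the new orthogonal direction to one orthogonal to $v_1,\dots,v_m$. Then $v_{m+1}$ is independent of its predecessors. At the end $O^\top$ is defined on a hyperplane, and it can be completed with either determinant. By analyticity the suitable matrices are dense, so one of them is near $O_0$. ■

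**Example 3 (Frets' Heads continued)** *The model in Theorem 2(i) has seven parameters and gives the brothers identical networks. Yet their marginal covariance matrices can be any two matrices with the same determinant. If the two head length vertices are made atomic, the model says nothing about the margins.*

## 4. Dimension of the set of margins

In this section we bound the rank of $d\varphi$ by matchings, and use the bound for $t\ge1$.

For $T,U\subseteq V$, form the bipartite graph with rows $T$ and columns $U$ in which $v\in T$ is joined to $u\in U$ if $(v,u)$ is an atomic edge, or if $v=u$ is an atomic vertex. Let $m(T,U)$ be the size of its largest matching. The first two lemmas are standard in kind, and we prove them in the form required.

**Lemma 3** *There is a matrix $A\in\mathcal K(\mathcal G)$, supported on atomic classes, with $\operatorname{rank}A_{TU}\ge m(T,U)$.*

**Proof** Give each atomic class its own variable. A largest matching contributes a monomial to the minor on the matched rows and columns. Seen as a directed graph on $V$, the matching is a disjoint union of paths and cycles. Any other term with the same monomial is obtained by reversing some cycles, which preserves the sign. Hence the minor is not identically zero. ■

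**Lemma 4** *Fix $T,U\subseteq V$, and let $N=\max(|T|,|U|)$. Draw $\mathcal G$ from $\mathbb P_t$, possibly conditionally on some of its independent components. Suppose that every edge between $T$ and $U$ belonging to a conditioned slot is present and atomic. Then $m(T,U)=\min(|T|,|U|)$ with probability at least $1-Ce^{-cN}$.*

**Proof** Assume $|U|\le|T|=N$; the other case is symmetric. If the claim fails, Hall's theorem gives nonempty sets $T_0\subseteq T$ and $U_0\subseteq U$, with $|T_0|+|U_0|=N+1$, that are joined by no atomic edge. Let $s$ be the smaller of the two sizes. The larger set omits at most $s-1$ elements of $T$ or $U$, so there are at most $2N^{2s}$ choices.

At least $s(N-4)/2$ elements of $T_0\times U_0$ are edges of slots, and each slot accounts for at most four. The failure probability is therefore at most
$$\sum_{s\ge1}2\big(N^2(1-\alpha)^{(N-4)/8}\big)^s,$$
which is at most $Ce^{-cN}$ for large $N$. Small $N$ is covered by increasing $C$. ■

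Later we shall need derivatives in directions outside the model. For $\mathcal G\preceq\mathcal H$, define
$$\nu(\mathcal G,\mathcal H)=\min_{\Theta\in\mathcal K^+(\mathcal G)}\dim\big(\mathcal K(\mathcal H)\cap\ker d\varphi_\Theta\big).$$
The minimum is attained at generic $\Theta$.

Suppose now that $\mathcal G\preceq\mathcal H$ have $n+1$ pairs, the last being $\{j,j'\}$ with $j\in L$. Let $W=L_n\cup R_n$ consist of the first $n$ pairs, and let $\mathcal G^-,\mathcal H^-$ be the induced graphs on $W$. Define
$$S=\{v\in W:(v,j)\text{ is missing in }\mathcal H\}\cup\{v\in L_n:(v,j)\text{ is in a twin-pairing class of }\mathcal H\},$$
and define $S'$ in the same way with $j'$ in place of $j$. Matchings are always taken in $\mathcal G^-$.

**Proposition 5** *The following hold.*

*(a) If $\mathcal H=\mathcal G$, then $r(\mathcal G)\ge r(\mathcal G^-)+2n-|S|-|S'|+m(S,R_n)+m(S',L_n)$.*

*(b) Let $\mathcal H=\mathcal G$, and let $\mathcal G^-$ be marginally free. Suppose that $(u,j)$ is atomic for some $u\in R_n$, and that $m(S,R_n\setminus\{u\})=|S|$ and $m(S',L_n)=|S'|$. Then $\mathcal G$ is marginally free.*

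*(c) Suppose that, for some $u\in W$, the edge $(u,j)$ is atomic in $\mathcal G$ and $(u,j')$ is missing in $\mathcal H$. If $m(S,R_n)=m(S'\setminus\{u\},L_n)=n$, then $\nu(\mathcal G,\mathcal H)\le\nu(\mathcal G^-,\mathcal H^-)$.*

**Proof** Write
$$\Theta=\begin{pmatrix}A&\varepsilon X\\ \varepsilon X^\top&K\end{pmatrix},\qquad X=(x,x'),\quad x,x'\in\mathbb R^W .$$
The space $\mathcal B$ of matrices $X$ allowed by $\mathcal H$ is defined by independent equations. For each $v\in S$ there is one equation, $x_v=0$ or $x_v-x'_{v'}=0$. For each $v\in S'$ there is one equation, $x'_v=0$ or $x'_v-x_{v'}=0$. Thus $\dim\mathcal B=4n-|S|-|S'|$.

The three blocks of $\Sigma$ are
$$A^{-1}+O(\varepsilon^2),\qquad-\varepsilon A^{-1}XK^{-1}+O(\varepsilon^3),\qquad K^{-1}+\varepsilon^2K^{-1}X^\top A^{-1}XK^{-1}+O(\varepsilon^4).$$
Divide the margins from the middle block by $-\varepsilon$. As $\varepsilon\to0$, the margin map then converges, with its derivatives, to
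$$\Psi(A,K,X)=\big(\pi(A^{-1}),\ \operatorname{diag}K^{-1},\ \pi(A^{-1}XK^{-1})\big).$$
In the last component, $\pi$ retains the positions $L_n\times\{j\}$ and $R_n\times\{j'\}$. Rank can only drop in a limit, so it suffices to study $d\Psi$. We do so at $K=I$ and generic $A\in\mathcal K^+(\mathcal G^-)$. We take $X=0$ in (a), and $X=(e_u,0)$ in (b) and (c).

The kernel of $\dot X\mapsto\pi(A^{-1}\dot X)$ consists of the matrices
$$X(z)=(A_{WR_n}z_{R_n},\ A_{WL_n}z_{L_n}),\qquad z\in\mathbb R^W .$$
Let $\Lambda_A z$ list the left-hand sides of the equations of $\mathcal B$ at $X(z)$. We claim that, for generic $A$,
$$\operatorname{rank}\Lambda_A\ge m(S,R_n)+m(S',L_n),\tag{2}$$
and that the corresponding bound holds after deleting rows or columns.

Since $\Lambda_A$ is linear in $A$, it suffices to find one such $A\in\mathcal K(\mathcal G^-)$, which need not be definite. Take $A=DA^0D$, where $A^0$ is generic among the matrices supported on atomic classes, and $D$ is diagonal with entries $1$ on $L_n$ and $\delta$ on $R_n$. Divide by $\delta$ the rows and the columns of $\Lambda_A$ indexed by vertices of $R_n$. The equation of a twin-pairing class is indexed by some $v\in L_n$, and its second term, which involves $v'\in R_n$, retains a factor $\delta$. As $\delta\to0$ the matrix therefore tends to $A^0_{SR_n}\oplus A^0_{S'L_n}$. Lemma 3 gives (2).

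On $\mathcal B$, the map $\dot X\mapsto\pi(A^{-1}\dot X)$ has rank $\dim\mathcal B-(2n-\operatorname{rank}\Lambda_A)$. This proves (a).

In (b), $\Lambda_A$ is onto, so that rank is $2n$. If $j$ is atomic, $d\Psi$ is block triangular with surjective diagonal blocks, and we are done. If $\{j,j'\}$ is a colour class, then $K^{-1}$ has equal diagonal entries. Before taking the limit, replace the margin $\sigma_{j'j'}$ by $(\sigma_{jj}-\sigma_{j'j'})/\varepsilon^2$. At $K=I$ its limit is $x^\top A^{-1}x-x'^\top A^{-1}x'$, whose derivative in the direction $X(z)$ is $2z_u$. The matrix $\Lambda_A$ remains onto when column $u$ is deleted, so its kernel contains some $z$ with $z_u=1$. Hence $\dot X\in\mathcal B$ can move this coordinate independently of the other $2n$. The remaining margins are moved by $\dot A$ and by $\dot K=I$, which proves (b).

For (c), let $(\dot A,\dot K,\dot X)\in\ker d\Psi$. Then $\dot A\in\mathcal K(\mathcal H^-)\cap\ker d\varphi_A$, so it suffices to show that $\dot A=0$ forces $\dot K=0$ and $\dot X=0$. The diagonal of $\dot K$ vanishes; call its off-diagonal entry $b$. The last component of $d\Psi$ gives $\dot X=X(z)+(0,be_u)$ for some $z$. Since $(u,j')$ is missing, the coordinate $x'_u$ occurs only in the equation $x'_u=0$. The other equations have rank $2n$ in $z$, by (2). Thus $z=0$, and then $b=0$. ■

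To apply the proposition to a random graph, note that the events $v\in S$ depend on distinct slots at the new pair. They are independent of one another and of $\mathcal G^-$. When $\mathcal H=\mathcal G$, their probability is $(1+2t)/(1+3t+t^2)$ for $v\in L_n$ and $(1+t)/(1+3t+t^2)$ for $v\in R_n$. The same holds for $S'$, so
$$\mathbb E|S|=\mathbb E|S'|=(1+\gamma)n.\tag{3}$$

**Theorem 6** *Let $\mathcal G$ be drawn from $\mathbb P_t$.*

*(i) For fixed $t>1$, the probability that $\mathcal G$ is marginally free tends to one as $q\to\infty$.*

*(ii) For $t=1$, the expectation of $q(q+1)-r(\mathcal G)$ is $O(q^{3/2})$.*

**Proof** For (i), fix $\delta>0$. Condition on the first $n_0$ pairs inducing the uncoloured complete graph, which is marginally free, and add the other pairs in order. Here $\gamma<0$. By (3) and Hoeffding's inequality, step $n$ has $|S|,|S'|\le n-1$, and an atomic edge $(u,j)$ with $u\in R_n$, except with probability $Ce^{-cn}$. Lemma 4 then supplies the matchings in Proposition 5(b), with an error of the same form. Choose $n_0$ so that these errors sum to at most $\delta$ over $n\ge n_0$.

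To remove the conditioning, form $M=\lfloor q/n_0\rfloor$ disjoint sets of $n_0$ pairs. Each induces the uncoloured complete graph independently, with a fixed probability $p_0>0$. Let $N$ count those that do, and let $F$ be the event that $\mathcal G$ is not marginally free. Since $\mathbb P_t$ is invariant under relabelling of pairs, $\mathbb E(N1_F)\le\delta p_0M$. Also $N\ge p_0M/2$ with probability tending to one. Hence $\mathbb P_t(F)\le2\delta+o(1)$, and $\delta$ was arbitrary.

For (ii), we have $\gamma=0$, so $|S|$ and $|S'|$ have mean $n$ and variance $O(n)$. By Lemma 4 and Proposition 5(a), step $n$ increases $r$ by at least $2n-O(\sqrt n)$ in expectation. Summing over $n<q$ gives the claim. ■

## 5. Recovery of the joint distribution from the margins

We now take $t<1$, so that $\gamma>0$. The proof has two parts. We first show that the margins remain almost injective, to first order, when all concentrations at the endpoints of certain edges are freed. We then show that each such edge determines many columns of $\Sigma$.

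For $i\in L$ and $k\in R$, let $\mathcal U_{ik}$ be the space of symmetric matrices supported on rows and columns $i$ and $k$. The space $\mathcal K(\mathcal G)+\mathcal U_{ik}$ belongs to a PD-CG, which we denote by $\mathcal G^{ik}$.

The induction starts from a special graph. Let $P$ be the $13\times13$ incidence matrix of the projective plane of order three. Each line has four points, each point lies on four lines, and the singular values of $P$ are $4$ and $\sqrt3$. For $s\ge1$, the *seed* $\mathcal F_s$ has $n_0=13(26s+1)$ pairs. They are divided into blocks $L^h\cup R^h$ of 13 pairs, for $h=0,\dots,26s$. All classes are atomic, and the edges are the following across edges.

1. Each $L^h$ is joined to $R^h$ according to $P$, with $L^h$ as points and $R^h$ as lines.
2. For distinct $h,l\ge1$, all of $L^h$ is joined to all of $R^l$.
3. Each of the 26 vertices of block $0$ *owns* $s$ of the other blocks, and each of those blocks has one owner. A vertex is joined to the whole opposite side of every block it owns.

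Fix a *distinguished edge* $(i,k)$ with $i\in L^0$, $k\in R^0$ and $k\ne i'$.

**Lemma 7** *(a) We have $\nu(\mathcal F_s,\mathcal F_s^{ik})\le1$.*

*(b) Let $T$ be a set of at least $n_0+9$ vertices of $\mathcal F_s$ outside block $0$, containing a neighbour of every vertex of block $0$. Then $m(T,L)=m(T,R)=n_0$.*

**Proof** For (a), write $\Theta_{LR}=\varepsilon B$. As coordinates on the margins use their inverses,
$$\Theta_{LL}-\varepsilon^2B\Theta_{RR}^{-1}B^\top,\qquad\Theta_{RR}-\varepsilon^2B^\top\Theta_{LL}^{-1}B .$$
Divide by $\varepsilon^2$ the entries at inside edges missing from $\mathcal F_s^{ik}$, and let $\varepsilon\to0$. Evaluate the differential at $\Theta_{LL}=\Theta_{RR}=I$, with $B$ block diagonal with blocks $B_h=(h+1)P$.

In the kernel of the limit, the variations of $\Theta_{LL}$ and $\Theta_{RR}$ vanish. The variation $\dot B$ is supported on the seed edges, row $i$ and column $k$, and it satisfies
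$$(\dot BB^\top+B\dot B^\top)_{ab}=0\qquad\text{for distinct }a,b\in L\setminus\{i\},\tag{4}$$
$$(\dot B^\top B+B^\top\dot B)_{ab}=0\qquad\text{for distinct }a,b\in R\setminus\{k\}.\tag{5}$$
We show that only $\dot B_{ik}$ can be nonzero.

Consider first a diagonal block $h\ge1$. For two points $a,b$ of a line $\ell$, equation (4) reads $\dot B_{a\ell}+\dot B_{b\ell}=0$. Three points of $\ell$ suffice to force these entries to vanish, so the block is zero.

In block $0$, the same argument applies to the three points of any line $\ell\ne k$ that lie off $k$. Its dual, using (5), applies to the lines not through $i$. Any incident point and line not covered by these cases have $a=i$ or $\ell=k$. So this block of $\dot B$ is supported on row $i$ and column $k$. Equation (4) now reads $\dot B_{ak}P_{bk}+P_{ak}\dot B_{bk}=0$. Applied to the three points of $k$ other than $i$, and then to the remaining points, it gives $\dot B_{ak}=0$ for $a\neq i$. Dually, $\dot B_{i\ell}=0$ for $\ell\ne k$.

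For distinct blocks $h,l$, put $U=\dot B_{L^hR^l}$ and $\tilde U=(\dot B_{L^lR^h})^\top$. Equations (4) and (5) become
$$UB_l^\top+B_h\tilde U=0,\qquad \tilde UB_l+B_h^\top U=0.\tag{6}$$
If $h,l\ge1$, they imply $UB_l^\top B_l=B_hB_h^\top U$. The matrices $B_l^\top B_l$ and $B_hB_h^\top$ have no common eigenvalue, so $U=0$ and $\tilde U=0$.

If $h=0$, then (6) holds except in row $i$ of the first equation and row $k$ of the second. By duality, assume that the owner $o$ of block $l$ is in $L^0$. Then $U$ is supported on rows $i,o$, and $\tilde U$ on row $k$. The first equation, at a point of $k$ other than $i$ and $o$, gives $\tilde U=0$. It then shows that $U$ is supported on row $i$. The second equation, at a line through $i$ other than $k$, gives $U=0$. This proves (a).

For (b), by symmetry we only match $R$ into $T$. Match the vertices of $R^0$ to neighbours in $T$; these are distinct because they lie in distinct blocks. Match each vertex of $R\cap T$ to itself. The unused vertices of $T\cap L$ outnumber the unmatched vertices of $R$ by at least nine. Each of the latter is adjacent to all but nine vertices of $L\setminus L^0$, so the matching can be completed greedily. ■

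An *anchor* of $\mathcal G$ is the distinguished edge $(i,k)$ of an induced copy of a seed such that $\nu(\mathcal G,\mathcal G^{ik})\le1$.

**Lemma 8** *Fix $t<1$ and $\delta>0$. There is an $s$ such that, for every $q\ge n_0$, conditionally on the first $n_0$ pairs inducing $\mathcal F_s$, the distinguished edge is an anchor with probability at least $1-\delta$.*

**Proof** Starting from Lemma 7(a), apply Proposition 5(c) to the successive induced subgraphs of $\mathcal G\preceq\mathcal G^{ik}$. Outside block $0$, the sets $S$ and $S'$ are the same for both graphs.

At step $n\ge n_0$, let $u$ be the first vertex of $L_n$ outside block $0$ with $(u,j)$ atomic and $(u,j')$ missing. Obtain $T$ from $S$, and $T'$ from $S'$, by removing block $0$ and $u$. By (3) and Hoeffding's inequality, except with probability $Ce^{-cn}$, the vertex $u$ exists and
$$|T|,|T'|\ge(1+\gamma/2)n .$$
Condition on the slots at the new pair. We match $R_n$ into $T$; the argument for $L_n$ and $T'$ is identical.

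If $n\ge4n_0/\gamma$, at least $n$ vertices of $T$ lie outside the seed. Lemma 4 matches $R_n$ into them, except with probability $Ce^{-cn}$.

Suppose that $n<4n_0/\gamma$. Every vertex of block $0$ has $13s\ge n_0/27$ neighbours in the other blocks of the seed. Hence the part of $T$ in the seed satisfies the hypothesis of Lemma 7(b), except with probability $Ce^{-cn_0}$. Use it to match the $n_0$ seed vertices of $R_n$. At least $n-n_0+\gamma n/2$ vertices of $T$ remain. The other $n-n_0$ vertices of $R_n$ lie outside the seed, so Lemma 4 matches them, except with probability $Ce^{-cn}$.

The total error is at most $Cn_0e^{-cn_0}+\sum_{n\ge n_0}Ce^{-cn}$, which tends to zero as $s\to\infty$. ■

Let $N(v)$ consist of $v$ and the vertices joined to it by an atomic edge. We need the following property of $\Theta$.

**(F)** For every $v\in V$, if $x$ is supported on $N(v)$ and $\Sigma x$ vanishes on $L$ or on $R$, then $x=0$.

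**Lemma 9** *For fixed $t<1$, with probability tending to one, a generic $\Theta\in\mathcal K^+(\mathcal G)$ satisfies (F) and its inverse has no zero entries.*

**Proof** For (F), it suffices to show that $\Theta_{V\setminus N(v),Z}$ has rank $q$ for every vertex $v$ and side $Z$. Indeed, if $z=\Sigma x$ is supported on $Z$, then this matrix annihilates $z_Z$. It is enough to attain the rank at one matrix of $\mathcal K(\mathcal G)$.

Let $u$ be the member of $\{v,v'\}$ in $Z$. Except with probability $Ce^{-cq}$, there is a vertex $w$ such that both $(w,v)$ and $(w,v')$ lie in twin-pairing classes. Since $\alpha<1/2$, the set $T=V\setminus(N(v)\cup\{v',w\})$ has at least $q$ elements, with an error of the same form. These events depend only on the edges at $v$ and $v'$. By Lemma 4, with a further such error, $m(T,Z\setminus\{u\})=q-1$.

Take the matrix given by Lemma 3, set its rows and columns $v,v'$ to zero, and add the indicator matrix of the class of $(w,u)$. On the rows $T\cup\{w\}$, column $u$ equals $e_w$. The other columns of $Z$ are independent on the rows $T$. The rank is therefore $q$, and a union bound over $v$ and $Z$ gives (F).

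Finally, with probability tending to one any two vertices have a common neighbour, so the graph is connected. Let $H$ be its adjacency matrix. For small $\varepsilon>0$, the matrix $I-\varepsilon H$ lies in $\mathcal K^+(\mathcal G)$, and all entries of its inverse are positive. ■

The next proposition turns the first-order information at an anchor into a global statement.

**Proposition 10** *Let $(i,k)$ be an anchor of $\mathcal G$, and suppose that (F) holds generically. Let $\Theta\in\mathcal K^+(\mathcal G)$ be generic, and let $\tilde\Theta\in\mathcal K^+(\mathcal G)$ have the same margins. Then, after possibly replacing $\tilde\Theta$ by $\tilde\Theta^\flat$, we have $\tilde\Sigma e_u=\Sigma e_u$ for every $u\in N(i)$.*

**Proof** Put $\mathcal T=d\varphi_\Theta(\mathcal K(\mathcal G))$. For generic $\Theta$, the point $\varphi(\Theta)$ is nonsingular on the Zariski closure of the set of margins, and $\mathcal T$ is the tangent space there. The map $\varphi$ sends a neighbourhood of $\tilde\Theta$ into the same variety. Hence
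$$\pi(\tilde\Sigma X\tilde\Sigma)\in\mathcal T\qquad\text{for all }X\in\mathcal K(\mathcal G).\tag{7}$$

Write $f\odot g=fg^\top+gf^\top$, and let $f^Z$ be the vector that agrees with $f$ on the side $Z$ and vanishes elsewhere. Put $a=\Sigma e_i$ and $b=\Sigma e_k$, and define $\tilde a,\tilde b$ likewise from $\tilde\Sigma$.

On each side $Z$, the vectors $a_Z,b_Z$ are generically independent. For $Z=R$, this is seen by perturbing the identity on a seed edge from $i$ to a vertex other than $k$. The case $Z=L$ is dual.

We first describe the vectors $f,g$ for which $\pi(a\odot f+b\odot g)\in\mathcal T$. The matrices $a\odot f+b\odot g$ are exactly those of the form $\Sigma X_1\Sigma$ with $X_1\in\mathcal U_{ik}$. One of them, $a\odot b^L-b\odot a^L$, is annihilated by $\pi$. It is nonzero, because its $(i,k)$ entry is $\sigma_{ik}^2-\sigma_{ii}\sigma_{kk}$. Since $(i,k)$ is an anchor, the kernel of $d\varphi_\Theta$ on $\mathcal K(\mathcal G)+\mathcal U_{ik}$ has dimension at most one. It is therefore contained in $\mathcal U_{ik}$. Consequently, if $\pi(\Sigma X_1\Sigma)=\pi(\Sigma X\Sigma)$ with $X\in\mathcal K(\mathcal G)$, then also $X\in\mathcal U_{ik}$.

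No twin-pairing class has both its edges meeting $\{i,k\}$, because $k\ne i'$ and the seed is uncoloured. Hence $X=e_i\odot x+e_k\odot y$, with $x$ supported on $N(i)$ and $y$ on $N(k)$. On each side we get
$$a_Z\odot(f-\Sigma x)_Z+b_Z\odot(g-\Sigma y)_Z=0 .$$
Read as an identity between products of linear forms, this gives numbers $\beta_L,\beta_R$ such that
$$f_Z=\big(\Sigma(x+\beta_Ze_k)\big)_Z,\qquad g_Z=\big(\Sigma(y-\beta_Ze_i)\big)_Z,\qquad Z=L,R.\tag{8}$$
The vectors to which $\Sigma$ is applied are again supported on $N(i)$ and $N(k)$, respectively.

If $g=0$, then (8) and (F) give $y=\beta_Le_i=\beta_Re_i$, so that $f=\Sigma(x+\beta_Le_k)$. Using (F) once more, we obtain
$$\text{if }\pi(a\odot f)\in\mathcal T\text{ and }f\text{ vanishes on one side, then }f=0.\tag{9}$$

Now apply (7) to $X=e_i\odot e_k$. Equality of the margins gives $\tilde a_L=a_L$ and $\tilde b_R=b_R$, so
$$\pi(\tilde a\odot\tilde b)=\pi(a\odot\tilde b^L+b\odot\tilde a^R).$$
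Thus (8) holds with $f=\tilde b^L$ and $g=\tilde a^R$. From $f_R=0$, $g_L=0$ and (F) we get $x=-\beta_Re_k$ and $y=\beta_Le_i$. Hence $\tilde a_R=\lambda a_R$, where $\lambda=\beta_L-\beta_R$.

The vertex $i$ is atomic, so (7) applies to $e_i\odot e_i$. Subtracting $\pi(a\odot a)\in\mathcal T$ gives $(\lambda^2-1)\,\pi(a\odot a^R)\in\mathcal T$. By (9), $\lambda=\pm1$. After replacing $\tilde\Theta$ by $\tilde\Theta^\flat$ if necessary, we have $\tilde a=a$.

Finally, let $u\in N(i)$ and apply (7) to $e_i\odot e_u$. Subtracting the same expression for $\Sigma$ gives $\pi\big(a\odot(\tilde\Sigma-\Sigma)e_u\big)\in\mathcal T$. The vector $(\tilde\Sigma-\Sigma)e_u$ vanishes on the side of $u$, so it is zero by (9). ■

We can now prove the main result.

**Theorem 11** *Fix $t<1$, and let $\mathcal G$ be drawn from $\mathbb P_t$. The probability that $\mathcal G$ is identified by its margins tends to one as $q\to\infty$.*

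**Proof** Fix $\delta>0$, and take $s$ from Lemma 8. Form $M=\lfloor q/n_0\rfloor$ disjoint sets of $n_0$ pairs. Each induces $\mathcal F_s$, in its natural order, with a fixed probability $p_0>0$. Call a set *bad* if it induces the seed but its distinguished edge is not an anchor. By Lemma 8, the expected number of bad sets is at most $\delta p_0M$. By Markov's inequality, there are fewer than $\alpha p_0M/4$ of them with probability at least $1-4\delta/\alpha$.

For a vertex $u$, count the sets not containing $u$ that induce the seed and whose distinguished vertex $i$ is joined to $u$ by an atomic edge. This count is binomial, with at least $M-1$ trials and success probability $\alpha p_0$. With probability tending to one, it exceeds $\alpha p_0M/2$ for all $u$ simultaneously. Thus, with probability at least $1-4\delta/\alpha-o(1)$, every vertex lies in $N(i)$ for some anchor $(i,k)$, and the conclusions of Lemma 9 hold.

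On this event, let $\Theta$ be generic and let $\tilde\Theta\in\mathcal K^+(\mathcal G)$ have the same margins. By Proposition 10, every vertex $u$ has a sign $\lambda_u$ such that $\tilde\sigma_{vu}=\lambda_u\sigma_{vu}$ for all $v$ on the opposite side. Since $\tilde\Sigma$ is symmetric and $\sigma_{vu}\ne0$, we get $\lambda_u=\lambda_v$ for all $u\in L$ and $v\in R$. All the signs therefore agree, and $\tilde\Theta$ is $\Theta$ or $\Theta^\flat$. As $\delta$ was arbitrary, the theorem follows. ■

Neither conclusion extends to the other side of the threshold. For $t<1$, with probability tending to one, the set of margins has codimension $q(q+1)-d(\mathcal G)=(\gamma+o(1))q^2$. For $t>1$, with probability tending to one, a generic distribution shares its margins with a family in the model of dimension $(|\gamma|+o(1))q^2$.

## 6. Conclusions and future research directions

We have studied what the two marginal distributions retain of a PD-RCON model. For random models with many variables, there is a sharp change at the middle of the model inclusion lattice. Below it, given the graph and generic parameters, joint observation of the groups is needed only to fix one sign. Above it, no equation on the margins follows from the model. Theorem 2 shows that particular models can behave quite differently. It also shows that a symmetry between two within-group networks should not be read as a similarity between the marginal distributions of the groups.

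Several questions remain open. At $t=1$, Theorem 6 determines $r(\mathcal G)$ only up to $O(q^{3/2})$. We do not know whether $r(\mathcal G)=\min\{d(\mathcal G),q(q+1)\}$ for almost every graph, and our asymptotic results do not decide the four networks of Example 1. Above the threshold, it remains to determine whether the margins satisfy inequalities. Below it, our results concern population covariances and a known graph. The stability of the reconstruction in finite samples, and the selection of the graph from unpaired data, are natural next problems.

## References

V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40(4):1935–1967, 2012.

R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 33(4):549–563, 2005.

M. Fiedler and V. Pták. Diagonal blocks of two mutually inverse positive definite block matrices. *Czechoslovak Mathematical Journal*, 47(1):127–134, 1997.

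S. Højsgaard and S. L. Lauritzen. Graphical Gaussian models with edge and vertex symmetries. *Journal of the Royal Statistical Society: Series B*, 70(5):1005–1027, 2008.

U. Naepels, P. Freulon, and V. M. Panaretos. Graphical modeling from marginal information via optimal transport. arXiv:2610.40070, 2026.

S. Ranciati, A. Roverato, and A. Luati. Fused graphical lasso for brain networks with symmetries. *Journal of the Royal Statistical Society: Series C*, 70(5):1299–1322, 2021.

A. Roverato and D. N. Nguyen. Model inclusion lattice of coloured Gaussian graphical models for paired data. In *Proceedings of the 11th International Conference on Probabilistic Graphical Models*, PMLR 186, 2022.

A. Roverato and D. N. Nguyen. Exploration of the search space of Gaussian graphical models for paired data. *Journal of Machine Learning Research*, 25, 2024.

T.-S. Tay and W. Whiteley. Generating isostatic frameworks. *Structural Topology*, 11:21–69, 1985.

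G. Vinci, G. Dasarathy, and G. I. Allen. Graph quilting: graphical model selection from partially observed covariances. arXiv:1912.05573, 2019.

J. Whittaker. *Graphical Models in Applied Multivariate Statistics*. John Wiley & Sons, Chichester, 1990.
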